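# Exact Multilinear Oracles in Submodular Optimization: Equivalence with Value Queries for Minimization and Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many submodular functions have a multilinear extension in closed form, so relaxation algorithms can evaluate it exactly instead of by sampling. We ask whether exact evaluation also permits better approximation factors. The known oracle lower bounds do not settle this, since one exact gradient reveals the set hidden in the standard hard instance. We show that, for general submodular functions and in terms of query complexity, the answer is no. For monotone minimization under any constraint, and for maximization under any down-monotone constraint, $Q$ exact evaluations can be replaced by $Q\cdot\mathrm{poly}(n/\gamma)$ value queries, at a loss of $1\pm\gamma$ in the factor. The same holds for $Q$ arbitrary linear measurements of the function, even if they only yield an estimate of the optimal value. No such replacement exists outside optimization, where we give an exponential separation. We also determine, for every matroid, the best factor for monotone minimization over its bases up to $O(\log\log n)$, in all of these oracle models.

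## 1 INTRODUCTION

A function $f:2^V\to\mathbb R$ on the ground set $V=\{1,\dots,n\}$ is *submodular* if the gain $f(X\cup j)-f(X)$ of an element $j\notin X$ does not increase as $X$ grows. It is *monotone* if all gains are nonnegative, and *normalized* if $f(\emptyset)=0$. For nonnegative $f$ and a nonempty family $\mathcal C$ of feasible sets, we consider

$$\text{Problem 1: }\min_{X\in\mathcal C}f(X),\qquad\qquad\text{Problem 2: }\max_{X\in\mathcal C}f(X).$$

Many algorithms for Problem 2 optimize the multilinear extension $\tilde f$, which they estimate by sampling [5].

**Motivation.** Iyer, Jegelka and Bilmes [18] give closed forms of $\tilde f$ for facility location, coverage, cuts and several other families, and use them to speed up existing algorithms. An exact value, however, contains information that polynomially many samples do not. It depends on all $2^n$ values of $f$, and differences of exact values expose exponentially small features. An algorithm designed to exploit this might beat the barrier of $1/2$ for unconstrained maximization, or the polynomial barriers for minimization listed in [18, Table 2]. Is there any constraint under which exact access to $\tilde f$ gives a better factor?

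**Previous Work.** Oracle lower bounds for Problem 1 [14, 15, 19, 24] and Problem 2 [10, 11, 21, 22, 25] use two functions that agree on almost every queried set. Similar bounds hold for continuous DR-submodular functions with exact values and gradients [2]. These arguments do not apply to $\tilde f$, because two distinct multilinear polynomials differ almost everywhere.

For functions whose extension has a closed form, there are conditional hardness results, such as $1-1/e$ for coverage [9] and $0.695$ for unconstrained maximization [4]. The succinct instances of [7] reach $1/2$, but provide an evaluation procedure for $f$ and not for $\tilde f$. For minimization over the bases of a matroid of rank $k$, the known factors are $k$ [17], $n-k+1$ [18] and $O(\sqrt n\log n)$ [15].

Our proof uses two ideas from statistics. First, for convex model classes with *noisy* observations, a minimax quantity governs the cost of optimization up to the logarithm of the number of decisions [12, 13, 20]. The algorithmic half of Theorem 1 is a square-loss instance of this principle, which we prove directly. Second, adaptive linear measurements cannot quickly detect a spike in Gaussian noise [3]. The new step connects the two. We build noise into the function itself, so that it masks every exact linear measurement and the function stays submodular.

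| Problem | Past work (value queries) | This paper (exact measurements) |
|---|---|---|
| Min, cardinality | no $o(\sqrt{n/\log n})$ [24] | same bound |
| Min, vertex cover | no $2-\epsilon$ [14] | same bound |
| Max, unconstrained | no $1/2+\epsilon$ [10] | same bound |
| Min, any $\mathcal C$ | | equivalent to value queries |
| Max, any down-monotone $\mathcal C$ | | equivalent to value queries |
| Min, any given matroid | factors $k$, $n-k+1$, $O(\sqrt n\log n)$ | best factor up to $O(\log\log n)$, in both models |

Table 1: Past work and the results of this paper.

**Paper Roadmap.** Section 2 defines the oracles and states a duality theorem (Theorem 1) that covers both problems. Section 3 derives the equivalence for minimization (Theorem 2) and treats matroids (Theorem 3). Section 4 derives the equivalence for maximization (Theorem 4). Section 5 shows that exact evaluation is exponentially stronger for other questions about $f$.

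## 2 RELAXATION ORACLES

**Linear measurements.** The multilinear extension of $f$ is

$$\tilde f(x)=\sum_{X\subseteq V}f(X)\prod_{i\in X}x_i\prod_{i\notin X}(1-x_i).\tag{1}$$

A *linear measurement* chooses real coefficients $(c_X)_{X\subseteq V}$ and receives $\sum_Xc_Xf(X)$ exactly. Examples are a value of $f$, a value of the Lovász extension $\breve f$, a value or partial derivative of $\tilde f$, a Shapley value and a Fourier coefficient. Algorithms are randomized and adaptive, and they know $\mathcal C$. Unless running time is mentioned, we count only queries.

The usual hard instance for minimization [15, 24] hides a set $R$ of size $k$ in

$$f_R(X)=\min\{k,\ |X\setminus R|+\min\{\ell,|X\cap R|\}\},\qquad 1\le\ell<k<n.\tag{2}$$

**Proposition 1.** *The gradient of $\tilde f_R$ at $(\frac12,\dots,\frac12)$ determines $R$.*

*Proof.* Let $i\notin R$ and $j\in R$. At this point $\partial_i\tilde f_R-\partial_j\tilde f_R$ is the average of $f_R(X\cup i)-f_R(X\cup j)$ over $X\subseteq V\setminus\{i,j\}$. Every term is nonnegative, and the terms with $X\subseteq R$ and $|X|=\ell$ are positive. Hence $R$ indexes the $k$ smallest partial derivatives. □

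**Function classes.** Let $\mathcal K$ be a compact convex set of functions $2^V\to[0,1]$. We say that $\mathcal K$ has *margin* $\rho\in(0,1]$ if there is $p\in\mathcal K$ such that $p+u\in\mathcal K$ for all $u\in\mathrm{span}(\mathcal K-\mathcal K)$ with $\|u\|_\infty\le\rho$. The next observation is standard; it is the device used to write any set function as a difference of submodular functions [16].

**Lemma 1.** *The class of submodular functions with values in $[0,1]$ has margin $\rho=1/(4n^2)$. So do its monotone, normalized, and normalized monotone subclasses.*

*Proof.* Take $p(X)=c+|X|(2n-|X|)/(2n^2)$, with $c=0$ for the normalized classes and $c=1/4$ otherwise. Every gain of $p$ is at least $2\rho$, and it drops by $4\rho$ when an element is added to $X$. Adding $u$ changes each gain by at most $2\rho$. In the normalized case $u(\emptyset)=0$, and all other values of $p$ lie in $[\rho,3/4]$. □

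**Plantings.** Write $\mathrm{OPT}(f)=\min_{X\in\mathcal C}f(X)$, and fix $0\le a<b\le1$. An *$(a,b)$-planting* consists of a function $g\in\mathcal K$ with $\mathrm{OPT}(g)\ge b$, and a finitely supported random function $f\in\mathcal K$ that always has $\mathrm{OPT}(f)\le a$. Its *visibility* is

$$\max_{X\subseteq V}\ \mathbf E\big[(f(X)-g(X))^2\big].\tag{3}$$

Visibility refers only to single values of the functions. Nevertheless, it controls the complexity under both kinds of oracle.

**Theorem 1.** *Let $\mathcal K$ have margin $\rho$, and let $\epsilon,\Delta\in(0,1]$.*

*(i) Suppose that some $(a,b)$-planting has visibility at most $\Delta$. Then distinguishing $\mathrm{OPT}(f)\le a+\epsilon$ from $\mathrm{OPT}(f)\ge b-\epsilon$ for $f\in\mathcal K$, with success probability $2/3$, requires at least $\epsilon^2\rho^2/(300n\Delta)$ linear measurements.*

*(ii) Suppose that there is no such planting. Then there is an algorithm that, for every $f\in\mathcal K$ with $\mathrm{OPT}(f)\le a$, finds $S\in\mathcal C$ with $f(S)\le b+\epsilon$. Its expected number of value queries is at most $(8\ln|\mathcal C|+4/\epsilon)/\Delta$.*

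The proof is in Appendix A. By Proposition 1, the planting itself need not be hard in part (i). We therefore draw about $n/\Delta$ independent copies of $f-g$ and add all of them to the function, with small Gaussian coefficients. Low visibility makes this sum small at every set, so the margin absorbs it. Planting a solution then amounts to raising one of the coefficients by $1$.

**Corollary 1.** *Let $\mathcal K$ be a class from Lemma 1. If $Q\ge1$ linear measurements solve the decision problem in Theorem 1(i), then*

$$O\big(Q\,n^5(n+1/\epsilon)/\epsilon^2\big)\tag{4}$$

*expected value queries solve the search problem in Theorem 1(ii).*

*Proof.* Set $\Delta=\epsilon^2\rho^2/(400nQ)$. Part (i) excludes a planting of visibility at most $\Delta$, so part (ii) applies, with $\ln|\mathcal C|\le n$. □

The ground set and the constraint are unchanged. The bound is linear in $Q$, so exponential lower bounds transfer with the same exponent.

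## 3 SUBMODULAR MINIMIZATION

In this section $f$ is normalized, monotone and submodular. For $\alpha\ge1$, an *$\alpha$-estimator* returns a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$, for every such $f$. An *$\alpha$-approximation* returns a feasible set of cost at most $\alpha\,\mathrm{OPT}$ with the same probability. One more query turns an approximation into an estimator.

### 3.1 GENERAL CONSTRAINTS

**Theorem 2.** *Let $\mathcal C$ be arbitrary and $\gamma\in(0,1]$. If Problem 1 has an $\alpha$-estimator that uses $Q\ge1$ linear measurements, then it has a $(1+\gamma)\alpha$-approximation that uses $Q\cdot\mathrm{poly}(n/\gamma)$ value queries.*

*Proof.* Query the singletons and compute $w=\min_{S\in\mathcal C}\max_{j\in S}f(j)$, where the maximum over the empty set is $0$. Then $w\le\mathrm{OPT}$, and a set attaining $w$ costs at most $nw$. This set suffices if $w=0$ or $\alpha\ge n$. Otherwise put

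$$a=\frac1{2\alpha},\qquad\epsilon=\frac{\gamma a}{10},\qquad b=\alpha(a+\epsilon)+2\epsilon .$$

Then $\epsilon\ge\gamma/(20n)$ and $b+\epsilon\le(1+0.4\gamma)/2<1$. The estimator distinguishes $\mathrm{OPT}\le a+\epsilon$ from $\mathrm{OPT}\ge b-\epsilon$, so Corollary 1 provides a search algorithm.

Since $w\le\mathrm{OPT}\le nw$, a geometric grid of $O(\log(2n)/\gamma)$ scales contains a $\lambda$ with $\mathrm{OPT}\le a\lambda\le(1+\gamma/3)\mathrm{OPT}$. For each scale, run the search algorithm on $\min\{1,f/\lambda\}$, which is again normalized, monotone and submodular. Stop each run at three times the bound on its expected number of queries, and return the cheapest set found.

For the correct $\lambda$, with probability at least $2/3$ we obtain $S$ with $\min\{1,f(S)/\lambda\}\le b+\epsilon<1$. Hence

$$f(S)\le(1+\gamma/3)(1+0.4\gamma)\,\alpha\,\mathrm{OPT}\le(1+\gamma)\,\alpha\,\mathrm{OPT}.\qquad\square$$

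Applying Theorem 2 to the value-oracle lower bounds of [24], [19] and [14] gives the following.

**Corollary 2.** *With polynomially many linear measurements, no algorithm achieves a factor $o(\sqrt{n/\log n})$ under a cardinality lower bound or for $s$-$t$ cuts, or a factor $2-\epsilon$ for vertex covers with $\epsilon>0$ fixed.*

### 3.2 MATROID CONSTRAINTS

Let $\mathcal C$ be the family of bases of a matroid $\mathcal M$ of rank $k$. Here the factor shared by the two oracle models can be described explicitly.

For $Q\ge2$, let $\kappa_Q(\mathcal M)$ be the largest positive integer $\kappa$ for which there are integers $t\ge1$ and $s\ge2$ such that

$$s^t\ge Q\quad\text{and}\quad\mathcal M\text{ has a minor of rank }\kappa t\text{ with }\kappa s\text{ disjoint bases}.$$

Put $\kappa_Q(\mathcal M)=0$ if there is no such integer. Contracting an element preserves the existence of $\kappa s$ disjoint bases, so asking for rank *at least* $\kappa t$ gives the same number.

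We use three standard facts.

- A matroid on $E$ has $m$ disjoint bases if and only if $|A|\ge m\,(\mathrm{rk}(E)-\mathrm{rk}(E\setminus A))$ for all $A\subseteq E$ [8].
- For each $x$ in the base polytope there is a random base $R$ with $\Pr[Y\subseteq R]\le\prod_{j\in Y}x_j$ for all $Y$ [6].
- Every minor has the form $\mathcal M/T\setminus D$, with $T$ independent and $V\setminus D$ spanning [23].

**Theorem 3.** *Let $Q\ge\max\{n,4\}$ and $\kappa=\kappa_Q(\mathcal M)$.*

*(i) For every integer $c\ge1$, an $\alpha$-estimator that uses at most $Q^c$ linear measurements has $\alpha\ge\kappa/(60c)$.*

*(ii) There is an $O((\kappa+1)\log\log Q)$-approximation that runs in time $Q^{O(1)}$, given value and independence oracles.*

The lower bound places the instance (2) on a minor. The algorithm combines the threshold rounding of [18] with the idea, due to [24], of minimizing over the subsets of a random sample.

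*Proof of (i).* Let $c'=c+14$, and suppose that $1\le\alpha<\kappa/(4c')$. Take a minor $\mathcal M/T\setminus D$ as in the definition, of rank $r=\kappa t$. After enlarging $D$, its ground set $W$ is the union of $\kappa s$ disjoint bases. It therefore has a random base $R$ with $\Pr[Y\subseteq R]\le(\kappa s)^{-|Y|}$. With $\ell=c't$, define

$$\begin{aligned}g(X)&=\min\Big\{1,\ \frac{|X\cap W|}{r}+|X\cap D|\Big\},\\ f_R(X)&=\min\Big\{1,\ \frac{|(X\cap W)\setminus R|+\min\{\ell,|X\cap R|\}}{r}+|X\cap D|\Big\}.\end{aligned}$$

Both functions are normalized, monotone and submodular. Every base of $\mathcal M$ meets $D$ or has at least $r$ elements in $W$, so $\mathrm{OPT}(g)=1$. The base $R\cup T$ shows that $\mathrm{OPT}(f_R)\le a:=c'/\kappa$.

Fix $X$. If $X$ meets $D$, both functions equal $1$. Otherwise fix $X'\subseteq X\cap W$ of size $\min\{r,|X\cap W|\}$. If $|X'\cap R|\le\ell$, then $g(X)\ge f_R(X)\ge f_R(X')=g(X)$. Hence this $(a,1)$-planting has visibility at most

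$$\binom r\ell(\kappa s)^{-\ell}\le\Big(\frac e{c's}\Big)^{\ell}\le Q^{-c'}.$$

Take $\epsilon=a$, so that $1/n\le\epsilon<1/4$. Since $2a\alpha<1/2$, the estimator distinguishes $\mathrm{OPT}\le2a$ from $\mathrm{OPT}\ge1-a$. By Theorem 1(i) it uses at least $Q^{c'}/(4800n^7)>Q^c$ measurements, a contradiction. Finally, $4c'\le60c$. □

*Proof of (ii).* Let $R$ be an optimal base, $h=\kappa+1$ and $L=\lceil\log_2Q\rceil$. The greedy algorithm computes the number $w$ from the proof of Theorem 2, and this settles the case $\mathrm{OPT}=0$. By trying polynomially many guesses, we may assume that we know $h$ and a number $v\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Delete all $j$ with $f(j)>v$; the base $R$ survives. We grow a set $T$ until it spans, and then prune it to a base.

*Rounding.* By convex optimization, find $x$ in the base polytope with $\breve f(x)\le2v$. Let $T=\{j:x_j\ge1/(2h)\}$. Since $\breve f$ is monotone and positively homogeneous, $f(T)\le4hv$. For $A\subseteq V\setminus T$,

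$$|A|/(2h)\ge x(A)\ge\mathrm{rk}(V)-\mathrm{rk}(V\setminus A).$$

Thus $\mathcal M/T$ has $2h$ disjoint bases. As $h>\kappa$, the definition with $s=2$ and $t=L$ shows that its rank is less than $hL$.

*Sampling.* Repeat the following while $\mathcal N=\mathcal M/T$ has rank $r\ge8h$. Put

$$t=\lfloor r/(4h)\rfloor,\qquad s=\lceil Q^{1/t}\rceil,\qquad m=hs,$$

and note that $r/(8h)\le t\le\log_2Q$. Use submodular minimization to find $F$ maximizing $|F|-m\,\mathrm{rk}_{\mathcal N}(F)$. Comparing $F$ with its subsets shows that $\mathcal N|F$ has $m$ disjoint bases, so $\mathrm{rk}_{\mathcal N}(F)<ht$. Comparing $F$ with the ground set of $\mathcal N$ shows that at most $mr$ elements lie outside $F$.

Build a set $X$ in $ht$ steps. Each step adds a uniformly random element that is not spanned in $\mathcal N$ by $F\cup X$, so $X$ is independent in $\mathcal N$. Throughout, $F\cup X$ has rank at most $2ht\le r/2$. Since $R\setminus T$ spans $\mathcal N$, at least $r/2$ candidates lie in $R$. Whatever the past, each step therefore picks an element of $R$ with probability at least $1/(2m)$.

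It follows that each block of $h$ steps hits $R$ with conditional probability at least $1-e^{-1/(2s)}\ge1/(4s)$. Hence

$$\Pr[\,|X\cap R|\ge t\,]\ge(4s)^{-t}\ge8^{-t}Q^{-1}\ge Q^{-4}.$$

In this event $f(S)-2v|S|/t$ is negative at $S=X\cap R$. Minimizing it over $S\subseteq X$ then gives a nonempty $S$ with

$$f(S)\le2v|S|/t\le16hv\,|S|/r.$$

With $O(Q^4\log(2n))$ trials we find such an $S$, except with probability $1/(3n)$. Add it to $T$. This lowers $r$ by $|S|\le r/4$, and there are at most $n$ iterations.

*Completion.* Since $|S|/r\le\ln(r/(r-|S|))$, the sampled sets cost at most $16hv\ln L$ in total. Fewer than $8h$ further elements make $T$ spanning, and each costs at most $v$. By subadditivity, $f(T)\le(12+16\ln L)hv$. □

With $Q=n$, the best factor attainable with polynomially many queries is thus $\kappa_n(\mathcal M)+1$, up to $O(\log\log n)$ and a constant depending on the degree of the polynomial. In particular, the factor $n-k+1$ of [18] can be replaced by less than its square root.

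**Corollary 3.** *Problem 1 over the bases of a matroid of rank $k$ has a polynomial-time approximation with factor $O\big((1+\sqrt{(n-k)/\log n})\log\log n\big)$.*

*Proof.* The number of elements minus the rank does not increase under taking minors. If $\kappa\ge1$, this gives $n-k\ge\kappa t(\kappa s-1)\ge\kappa^2t(s-1)\ge\kappa^2\log_2Q$. Apply Theorem 3(ii). □

## 4 SUBMODULAR MAXIMIZATION

In this section $f$ is nonnegative and submodular, and $\mathrm{OPT}$ is its maximum over $\mathcal C$. For $\alpha\le1$, an $\alpha$-estimator returns a number in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. Approximations are defined correspondingly.

The class $\{1-f:f\in\mathcal K\}$ is convex and has the same margin as $\mathcal K$, so Corollary 1 has a mirror image. Let $b<a$, and suppose that $Q$ measurements distinguish $\mathrm{OPT}\ge a-\epsilon$ from $\mathrm{OPT}\le b+\epsilon$. Then, whenever $\mathrm{OPT}\ge a$, the number of value queries in (4) suffices to find a feasible set of value at least $b-\epsilon$. This additive statement holds for every $\mathcal C$. It becomes multiplicative when $\mathcal C$ is *down-monotone*, that is, closed under taking subsets.

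**Theorem 4.** *Let $\mathcal C$ be down-monotone and $\gamma\in(0,1]$. If Problem 2 has an $\alpha$-estimator that uses $Q\ge1$ linear measurements, then it has a $(1-\gamma)\alpha$-approximation that uses $Q\cdot\mathrm{poly}(n/\gamma)$ value queries. The same holds when both are restricted to monotone functions.*

*Proof.* Let $V_0$ be the union of the feasible sets, and let $w$ be the largest value of a feasible set with at most one element. Then $w\le\mathrm{OPT}$, and subadditivity gives $f(X\cap V_0)\le nw$ for all $X$. A set attaining $w$ suffices if $w=0$ or $\alpha\le1/n$. Otherwise replace $f$ by $f(X\cap V_0)/(nw)$, which takes values in $[0,1]$ and has $\mathrm{OPT}\ge1/n$.

Let $\epsilon=\gamma/(10n^2)$. For each multiple $a$ of $\epsilon$ in $[1/(2n),1]$, put $b=\alpha(a-\epsilon)-2\epsilon>0$. The estimator solves the corresponding decision problem. Run the resulting search algorithms, each up to three times the bound on its expected number of queries, and return the best set found. The run with $a\in(\mathrm{OPT}-\epsilon,\mathrm{OPT}]$ succeeds with probability at least $2/3$, and its output has value at least

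$$b-\epsilon\ge\alpha\,\mathrm{OPT}-5\epsilon\ge(1-\gamma)\,\alpha\,\mathrm{OPT}.\qquad\square$$

The value-oracle lower bounds of [10], [21, 25] and [22] now give the following.

**Corollary 4.** *For fixed $\epsilon>0$, exponentially many linear measurements are needed to achieve $1/2+\epsilon$ without constraints, $1-1/e+\epsilon$ for monotone functions under a cardinality constraint, or $0.478+\epsilon$ under a matroid independence constraint.*

Theorem 4 does not depend on how a value-oracle bound is proved. Stronger bounds for matroids, such as [11], therefore transfer as well.

## 5 BEYOND OPTIMIZATION

One might expect a simpler reason for these results, namely that sampling can replace exact evaluation in any task that is stable under small changes of $f$. This is false.

**Proposition 2.** *There is a functional $\Phi$ on functions $2^V\to[0,1]$, Lipschitz in $\|\cdot\|_\infty$ with constant $O(n^4)$, that can be estimated to within $1/10$ from polynomially many exact evaluations of $\tilde f$. The same task needs $\Omega(2^{n/2}/n)$ value queries, even for monotone submodular $f$.*

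*Proof.* Take $p$ and $\rho$ from Lemma 1, with $c=1/4$. Let $u=(f-p)/\rho$, so that $|u|\le1/\rho$. For $X\subseteq\{1,\dots,m\}$, where $m=n-1$, put $u_0(X)=u(X)$ and $u_1(X)=u(X\cup n)$. Let $H$ be the orthogonal matrix with entries $2^{-m/2}(-1)^{|X\cap Y|}$. Define

$$\Phi(f)=\mathbf E_X\big[u_0(X)\,(Hu_1)(X)\big],\tag{5}$$

with $X$ uniform. By Cauchy–Schwarz, $\Phi$ is $2\rho^{-2}$-Lipschitz.

We have $(Hu_1)(X)=2^{m/2}\hat u_1(X)$, where $\hat u_1$ denotes the Fourier coefficients. At the point with coordinates $(1-z)/2$ on $X$ and $1/2$ elsewhere, the multilinear extension of $u_1$ equals $\sum_{Y\subseteq X}\hat u_1(Y)z^{|Y|}$. Interpolation in $z$ therefore recovers $\hat u_1(X)$ from at most $n$ evaluations of $\tilde f$. The random variable in (5) has second moment at most $\rho^{-4}$, so $O(\rho^{-4})$ choices of $X$ suffice.

Conversely, by Lemma 1, every pair of $\pm1$-valued functions $u_0,u_1$ comes from a monotone submodular $f$. For such pairs, distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ is the Forrelation problem, which needs $\Omega(2^{m/2}/m)$ randomized queries [1]. □

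Linearity of the measurements also matters. The concave extension of $f$ has the same maximum over the cube as $f$. An exact oracle for it would therefore give the unconstrained optimal value to any fixed accuracy, by convex optimization.

## 6 DISCUSSION

For algorithms that handle all submodular functions, exact access to the multilinear extension saves at most a polynomial factor in queries. Theorem 1 has two further consequences, valid for every constraint up to polynomial factors and a small additive error. Every value-oracle lower bound is witnessed by a planting, and estimating the optimal value is as hard as finding a set that attains the estimate.

The results have three limitations. The general simulation solves exponentially large convex programs, so it preserves query complexity but not running time. The lower bounds do not restrict algorithms that exploit the formula of a particular family, such as facility location. Finally, Theorem 3 leaves a gap of $O(\log\log n)$, which we have not closed.

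## A Proof of Theorem 1

### A.1 THE LOWER BOUND

Let $(g,f)$ be a planting of visibility at most $\Delta$, and let $p$ be the function in the definition of the margin.

**Choosing the copies.** Let $N=\lceil n/\Delta\rceil\le2n/\Delta$. Draw independent copies $f_1,\dots,f_N$ of $f$, and put $h_j=f_j-g$. Since $e^y\le1+(e-1)y$ on $[0,1]$, every $X$ satisfies

$$\mathbf E\exp\Big(\sum_jh_j(X)^2\Big)\le\big(1+(e-1)\Delta\big)^N\le e^{3.5n}.$$

Because $2^ne^{-1.5n}<1$, Markov's inequality and a union bound let us fix the copies so that

$$\sum_{j=1}^Nh_j(X)^2\le5n\qquad\text{for all }X\subseteq V.\tag{6}$$

**The hard functions.** For $z\in\mathbb R^N$ define

$$F_z=(1-\epsilon)\Big(g+\sum_jz_jh_j\Big)+\epsilon p.$$

Let $\tau=\epsilon\rho/(10n)$, let $\xi$ have independent centered Gaussian coordinates of variance $\tau^2$, and put $u=\sum_j\xi_jh_j$. By (6), each $u(X)$ is a centered Gaussian of variance at most $5n\tau^2$. Therefore

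$$\Pr[\,\|u\|_\infty>\epsilon\rho\,]\le2^{n+1}e^{-10n}<0.01.$$

Outside this event, $p'=p+(1-\epsilon)u/\epsilon$ belongs to $\mathcal K$, since $u\in\mathrm{span}(\mathcal K-\mathcal K)$. Writing $e_j$ for the $j$-th unit vector, we have

$$F_\xi=(1-\epsilon)g+\epsilon p',\qquad F_{\xi+e_j}=(1-\epsilon)f_j+\epsilon p'.$$

These functions lie in $\mathcal K$, and are within $\epsilon$ of $g$ and $f_j$ respectively. Thus $\mathrm{OPT}(F_\xi)\ge b-\epsilon$ and $\mathrm{OPT}(F_{\xi+e_j})\le a+\epsilon$.

**Counting measurements.** Consider a distinguishing algorithm with $Q$ measurements, stopped after $Q$ measurements on inputs outside $\mathcal K$ as well. We may assume $Q<N$, as otherwise the bound holds. The algorithm reports a small optimum with probability at least $0.66$ on each $F_{\xi+e_j}$, and at most $0.35$ on $F_\xi$. Fix its random choices so that the difference, averaged over $j$, is still at least $0.31$.

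A linear measurement of $F_z$ is a known affine function of $z$. The algorithm thus adaptively observes inner products $\langle v_1,z\rangle,\dots,\langle v_Q,z\rangle$. By Gram–Schmidt we may take the $v_t$ to be orthonormal. A query in the span of the earlier ones is replaced by any new orthogonal unit vector.

Let $P_0$ and $P_j$ be the laws of the answers for $z=\xi$ and $z=\xi+e_j$. Given the first $t-1$ answers, $v_t$ is determined, and the component of $\xi$ orthogonal to $v_1,\dots,v_{t-1}$ is still a centered spherical Gaussian. So the next answer is Gaussian with variance $\tau^2$. Its mean is $0$ under $P_0$ and $v_t(j)$ under $P_j$. The chain rule gives

$$\frac1N\sum_{j=1}^N\mathrm{KL}(P_0\,\|\,P_j)=\frac1{2\tau^2N}\,\mathbf E_{P_0}\sum_{t=1}^Q\sum_{j=1}^Nv_t(j)^2=\frac Q{2\tau^2N}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_j$ is at most $\sqrt{Q/(4\tau^2N)}$. It is also at least $0.31$. Hence

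$$Q\ge0.38\,\tau^2N\ge\frac{\epsilon^2\rho^2}{300\,n\Delta}.\qquad\square$$

### A.2 THE ALGORITHM

Assume that no planting has visibility at most $\Delta$. For $R\in\mathcal C$ let $\mathcal K_R=\{f\in\mathcal K:f(R)\le a\}$, and let $\mathcal C'=\{R\in\mathcal C:\mathcal K_R\ne\emptyset\}$. If $\mathcal C'$ is empty there is nothing to prove.

The algorithm maintains a distribution $\mu$ over the candidates in $\mathcal C'$. The next lemma supplies a distribution $\sigma$ of solutions to try, and a distribution $\pi$ of queries that is informative whenever those solutions are poor.

**Lemma 2.** *For every distribution $\mu$ with full support on $\mathcal C'$, there are distributions $\pi$ on $2^V$ and $\sigma$ on $\mathcal C$, a function $g\in\mathcal K$, and functions $f_R\in\mathcal K_R$ for $R\in\mathcal C'$, with two properties. First, every $f\in\mathcal K_R$ satisfies*

$$\mathbf E_{X\sim\pi}\big[(f_R(X)-g(X))(f(X)-f_R(X))\big]\ge0.\tag{7}$$

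*Second, every $f\in\mathcal K$ with $\mathbf E_{S\sim\sigma}f(S)\ge b$ satisfies*

$$\mathbf E_{X\sim\pi}\,\mathbf E_{R\sim\mu}\big[(f(X)-g(X))^2-(f(X)-f_R(X))^2\big]\le-\Delta.\tag{8}$$

*Proof.* On the compact convex set $\mathcal K\times\prod_{R\in\mathcal C'}\mathcal K_R$, with points $(g,(f_R)_R)$, consider the continuous convex functions

$$A_X=\mathbf E_{R\sim\mu}(f_R(X)-g(X))^2-\Delta\quad(X\subseteq V),\qquad B_S=b-g(S)\quad(S\in\mathcal C).$$

A point where all of them are nonpositive would be a planting of visibility at most $\Delta$. Hence their maximum is positive everywhere. By the minimax theorem there are weights $\pi_X,\sigma_S\ge0$ such that

$$\Lambda=\sum_X\pi_XA_X+\sum_S\sigma_SB_S$$

is positive everywhere. Let $(g,(f_R)_R)$ minimize $\Lambda$. Write $h_R=f_R-g$ and $\langle u,v\rangle=\sum_X\pi_Xu(X)v(X)$, with associated seminorm $\|\cdot\|$.

Since $\mu(R)>0$, first-order optimality in $f_R$ gives $\langle h_R,f-f_R\rangle\ge0$ for all $f\in\mathcal K_R$. Optimality in $g$ gives, for all $f\in\mathcal K$,

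$$-2\,\mathbf E_R\langle h_R,f-g\rangle-\sum_S\sigma_S\,(f(S)-g(S))\ge0.$$

Add the inequality $\Lambda>0$, and use $2\langle h_R,f-g\rangle-\|h_R\|^2=\|f-g\|^2-\|f-f_R\|^2$. This yields

$$\mathbf E_R\big[\|f-g\|^2-\|f-f_R\|^2\big]+\Delta\sum_X\pi_X<\sum_S\sigma_S\,(b-f(S)).\tag{9}$$

If both weight vectors are nonzero, normalizing them gives (7) and (8). If $\sigma=0$, then (8) holds for every $f$ after normalizing $\pi$, and any distribution serves as $\sigma$. If $\pi=0$, then (9) shows that no $f\in\mathcal K$ meets the hypothesis of (8). In that case take any distribution $\pi$, and let $f_R$ minimize $\|f_R-g\|^2$ over $\mathcal K_R$, which gives (7). □

**Algorithm 1** Optimization from value queries

1. Let $\mu$ be uniform on $\mathcal C'$.
2. Obtain $\pi,\sigma,g$ and $(f_R)_R$ from Lemma 2.
3. Draw $X\sim\pi$ and $S\sim\sigma$ independently, and query $f(X)$ and $f(S)$.
4. For each $R$, put $Z_R=(f_R(X)-g(X))(f(X)-f_R(X))$ and multiply $\mu(R)$ by $e^{Z_R/2}$. Renormalize $\mu$.
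5. If $f(S)\le b+\epsilon$, return $S$. Otherwise go to Step 2.

*Proof of Theorem 1(ii).* Fix $f\in\mathcal K$ and $R^*\in\mathcal C$ with $f(R^*)\le a$. Call a round *good* if $\mathbf E_{S\sim\sigma}f(S)<b$, and *bad* otherwise. If $b+\epsilon\ge1$, the first round ends the run. Otherwise, by Markov's inequality, a good round ends it with probability at least $\epsilon/(b+\epsilon)\ge\epsilon$. The expected number of good rounds is therefore at most $1/\epsilon$.

Consider the potential $\Psi=\ln(1/\mu(R^*))$. It is nonnegative and starts at no more than $\ln|\mathcal C|$. One round changes it by

$$\ln\mathbf E_{R\sim\mu}e^{Z_R/2}-Z_{R^*}/2.$$

By (7), $Z_{R^*}$ has nonnegative conditional expectation. For the first term, use $e^y\le1+y+y^2$ for $|y|\le1$, together with $Z_R^2\le(f_R(X)-g(X))^2$:

$$\begin{aligned}\ln\mathbf E_Re^{Z_R/2}&\le\tfrac14\,\mathbf E_R\big[2Z_R+(f_R(X)-g(X))^2\big]\\&=\tfrac14\,\mathbf E_R\big[(f(X)-g(X))^2-(f(X)-f_R(X))^2\big].\end{aligned}$$

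The right side is always at most $1/4$. In a bad round, its conditional expectation is at most $-\Delta/4$ by (8).

Let $N_{\rm good}$ and $N_{\rm bad}$ count the good and bad rounds executed among the first $T$. Summing the expected changes of $\Psi$ gives

$$0\le\ln|\mathcal C|+\tfrac14\,\mathbf EN_{\rm good}-\tfrac\Delta4\,\mathbf EN_{\rm bad}.$$

Hence $\mathbf EN_{\rm bad}\le(4\ln|\mathcal C|+1/\epsilon)/\Delta$. Letting $T\to\infty$, the expected number of rounds is at most $(4\ln|\mathcal C|+2/\epsilon)/\Delta$. Each round makes two value queries, which gives the stated bound. □
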